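# Few Bins, One Statistic: A Short Proof for Testing Histogram Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on $[n]$ is a $k$-histogram if its domain splits into at most $k$ intervals on each of which it is constant. The main theorem of Canonne's *Are Few Bins Enough* asserts that this property can be tested with $\tilde O(\sqrt n/\varepsilon^2+k/\varepsilon^3)$ samples. That assertion is false: Canonne, Diakonikolas, Kane, and Liu showed that the true sample complexity is $\tilde\Theta(\sqrt n/\varepsilon^2+\sqrt{nk}/\varepsilon+k/\varepsilon^2)$. We give a short proof of the corrected upper bound. Our tester minimizes one $\chi^2$-type statistic and compares the minimum to a threshold, and its analysis rests on one elementary inequality applied twice. We also give a self-contained proof of the nearly matching lower bound, which refutes the original upper bound and implies the original lower bound in full.

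## 1 Introduction

### 1.1 Motivation and background

Before summarizing a dataset by $k$ bins, one would like to know whether such a summary can be accurate, and to find out from a small random sample. Indyk, Levi, and Rubinfeld [ILR12] cast this as a problem in distribution testing. An algorithm receives samples from an unknown $D$ on $[n]=\{1,\dots,n\}$, and has to tell $k$-histograms apart from distributions at distance at least $\varepsilon$ from all of them. The difficulty is that the endpoints of the bins are unknown.

Canonne [Can16] stated two results on this problem:

* an efficient tester using $O\big(\frac{\sqrt n}{\varepsilon^2}\log k+\frac{k}{\varepsilon^3}\log^2k\big)$ samples (Theorem 1.1 there);
* a lower bound of $\Omega\big(\frac{\sqrt n}{\varepsilon^2}+\frac{k}{\varepsilon\log k}\big)$ samples for $k\le n/120$ (Theorem 1.2 there).

**The first result is false, so it cannot be proved as stated.** The error, which lies in the "sieving" stage of the analysis, is acknowledged in a corrigendum [Can23]. Canonne, Diakonikolas, Kane, and Liu [CDKL22] disproved the statement and found the correct bound up to logarithmic factors. It is this corrected theorem that we prove.

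### 1.2 Our results

**Theorem 1.1 (Upper Bound).** *For all $n\ge2$, $1\le k\le n$ and $\varepsilon\in(0,1]$, the class of $k$-histograms can be tested with*
$$O\left(\frac{\sqrt n}{\varepsilon^2}+\Big(\frac{\sqrt{nk}}{\varepsilon}+\frac{k}{\varepsilon^2}\Big)\log\frac n\varepsilon\right)$$
*samples, in time at most quadratic in this bound.*

**Theorem 1.2 (Lower Bound).** *There is an absolute constant $\varepsilon_0>0$ such that, for all $1\le k\le n/120$ and $\varepsilon\in(0,\varepsilon_0]$, every tester for $k$-histograms has sample complexity*
$$\Omega\left(\frac{\sqrt n}{\varepsilon^2}+\frac{\sqrt{nk}}{\varepsilon\log n}+\frac{k}{\varepsilon^2\log^3n}\right).$$

Theorem 1.2 decides both statements of [Can16].

* *The upper bound of [Can16] fails.* For $k=\lceil\sqrt n\rceil$ and $\varepsilon=\varepsilon_0$ it promises $O(\sqrt n\log^2n)$ samples, whereas $\Omega(n^{3/4}/\log n)$ are needed.
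* *The lower bound of [Can16] holds.* If $2\le k\le\sqrt n$, its second term is dominated by its first. If $k>\sqrt n$, then $\sqrt{nk}/\log n\ge k/(2\log k)$. (The restriction to $\varepsilon$ below an absolute constant is also present in [Can16, Propositions 4.1 and 4.2].)

**Comparison with previous work.** The testers of [ILR12] and [CDGR16] use $\tilde O(\sqrt{nk}/\varepsilon^5)$ and $\tilde O(\sqrt{nk}/\varepsilon^3)$ samples, respectively. The only earlier near-optimal tester we know of is that of [CDKL22]. It partitions the domain into intervals of comparable mass, estimates the masses of all intervals by medians of batches, and learns a hypothesis. It then detects the intervals on which the hypothesis is poor, subdivides them, and iterates. Finally, it checks that the hypothesis is close to a histogram and calls the $\chi^2$-versus-$\ell_1$ tester of [ADK15].

Theorem 1.1 gives the same $\tilde O$ bound with no partitioning, learning, sieving or iteration, and with no call to another tester. This is our main contribution.

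For Theorem 1.2 we claim only a streamlined proof of the lower bound of [CDKL22]. Unlike the argument of [Can16], it does not rely on the support size lower bound of Valiant and Valiant [VV10]. Both of our proofs use only textbook facts.

### 1.3 Techniques

**Upper bound.** As in [CDKL22], we first mix $D$ with the uniform distribution. We then take two independent vectors $X,Y$ of Poisson counts with common mean $\lambda$, and minimize
$$Z(\mu)=\sum_{i=1}^n\frac{(X_i-\mu_i)(Y_i-\mu_i)}{\mu_i}$$
over a net of step functions $\mu$ with $k$ pieces.

Each $Z(\mu)$ fluctuates by about $\sqrt n$, even for $\mu$ near $\lambda$. A direct union bound over the $e^{\tilde O(k)}$ candidates would therefore call for about $\sqrt{nk}/\varepsilon^2$ samples, which is too many. However, this fluctuation is *shared* by the candidates, and is captured by the single random variable $Z(\lambda)$. We pay for it once, by Chebyshev's inequality, and apply the union bound only to the differences $Z(\mu)-Z(\lambda)$. These are affine in $X$ and in $Y$ separately, so their exponential moments can be bounded one variable at a time.

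Several ingredients are classical. Minimum-$\chi^2$ tests go back to Fisher [Fis24]. The statistic is a split-sample form of the one in [ADK15], and such forms appear for instance in [CC20]. Combining exponential moments with a net is standard in the study of likelihood ratios [WS95]. In distribution testing, [AKR19] minimizes an $\ell_2$ statistic over a one-parameter family.

**Lower bound.** We perturb each coordinate of the uniform distribution independently. Random signs give the first term, as in Paninski's argument [Pan08]. For the other two terms we follow [CDKL22], which builds on the moment matching of [VV10, WY19]. We need two perturbations with the same first $\Theta(\log n)$ moments, one usually $0$ and the other usually $\pm1$. As in [CDKL22], they are supported on the roots of a polynomial. In place of Chebyshev roots we use multiples of perfect squares, a device borrowed from Špalek's dual polynomial for OR [Špa08]. The required estimate then reduces to a ratio of factorials.

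### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 prove Theorems 1.1 and 1.2, and can be read independently.

## 2 Notations and Preliminaries

We write $\log$ and $\ln$ for the binary and natural logarithms. A vector in $\mathbb R^n$ is a *$k$-step function* if it is constant on each part of some partition of $[n]$ into at most $k$ intervals. The class $\mathcal H_k$ of $k$-histograms consists of the probability distributions that are $k$-step functions.

Let $\mathrm{d_{TV}}(D,D')=\frac12\|D-D'\|_1$. We call $D$ *$\varepsilon$-far* from $\mathcal H_k$ if $\mathrm{d_{TV}}(D,D')\ge\varepsilon$ for all $D'\in\mathcal H_k$. A *tester* accepts each $D\in\mathcal H_k$, and rejects each $\varepsilon$-far $D$, with probability at least $2/3$. Samples are counted in the worst case, and time is counted in arithmetic operations.

**Poissonization.** Among $\operatorname{Poisson}(t)$ independent samples from $D$, the numbers of occurrences of the elements $i$ are independent $\operatorname{Poisson}(tD(i))$ variables. Conversely, given their total, such variables are distributed as the counts of that many independent samples from $D$. If $N\sim\operatorname{Poisson}(\lambda)$, then $\mathbb EN=\operatorname{Var}N=\lambda$ and $\mathbb Ee^{uN}=\exp(\lambda(e^u-1))$ for all real $u$.

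## 3 Upper bound: a minimum-$\chi^2$ tester

Set
$$\gamma=\frac{\varepsilon^2}{40},\qquad J=\lceil\log_{1+\gamma}(2n)\rceil,\qquad K=k\ln\big(20n(J+1)\big),$$
$$m=\left\lceil\frac{100\sqrt n}{\varepsilon^2}+\frac{13\sqrt{nK\ln(20n)}}{\varepsilon}+\frac{320K}{\varepsilon^2}\right\rceil,\qquad\tau=\frac{m\varepsilon^2}{20}.$$
Since $J=O(\varepsilon^{-2}\log n)$ and $K=O(k\log(n/\varepsilon))$, Theorem 1.1 follows from the next statement.

**Theorem 3.1.** *There is a tester for $\mathcal H_k$ that takes at most $5m$ samples and runs in time $O(m+nkJ)=O(m^2)$.*

### 3.1 An exponential inequality

Let $N\sim\operatorname{Poisson}(\lambda)$, $\alpha\in[0,1]$ and $u<1$. Convexity gives $e^{\alpha u}-1\le\alpha(e^u-1)$, and $e^{-u}\ge1-u$ gives $e^u-1\le u/(1-u)$. Hence
$$\mathbb Ee^{\alpha uN}\le\exp\Big(\alpha\lambda\,\frac{u}{1-u}\Big).\tag{1}$$

**Lemma 3.2.** *Let $\lambda,\mu>0$ and $B\ge1$, and let $X,Y$ be independent $\operatorname{Poisson}(\lambda)$ variables. Then*
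$$\mathbb E\left[\mathbf 1_{\{X\le B\lambda\}}\exp\left(\frac{\mu-\lambda}{4B}\Big(\frac{XY}{\lambda\mu}-1\Big)\right)\right]\le\exp\left(-\frac1{4B}\cdot\frac{(\mu-\lambda)^2}{\mu+\lambda}\right).$$

*Proof.* Put
$$u=\frac{\mu-\lambda}{4\mu},\qquad v=\frac u{1-u}=\frac{\mu-\lambda}{3\mu+\lambda},\qquad w=\frac v{1-v}=\frac{\mu-\lambda}{2(\mu+\lambda)},$$
and note that $u,v<1$. For fixed $X\le B\lambda$, apply (1) to $Y$ with $\alpha=X/(B\lambda)$. Then drop the indicator and apply (1) to $X$ with $\alpha=1/B$. This gives
$$\mathbb E\big[\mathbf 1_{\{X\le B\lambda\}}e^{uXY/(B\lambda)}\big]\le\mathbb Ee^{vX/B}\le e^{\lambda w/B}.$$
Multiply by $e^{-(\mu-\lambda)/(4B)}$, and use $\lambda w-\frac{\mu-\lambda}4=-\frac{(\mu-\lambda)^2}{4(\mu+\lambda)}$. $\square$

### 3.2 Proof of Theorem 3.1

Let $\mathcal M$ be the set of $k$-step functions with values in the grid
$$\Gamma=\Big\{\tfrac mn(1+\gamma)^j:\ j=0,1,\dots,J\Big\}.$$
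Each of them is specified by $k$ pairs (right endpoint, value), so $|\mathcal M|\le(n(J+1))^k\le e^K/20$.

> **Algorithm 1**
>
> 1. Draw two independent batches, each of $\operatorname{Poisson}(2m)$ samples, from the equal mixture of $D$ and the uniform distribution. Let $X_i$ and $Y_i$ count the occurrences of $i$ in the two batches.
> 2. **Accept** if $\displaystyle\min_{\mu\in\mathcal M}Z(\mu)\le2\tau$, where $\displaystyle Z(\mu)=\sum_{i=1}^n\frac{(X_i-\mu_i)(Y_i-\mu_i)}{\mu_i}$. Otherwise **reject**.

The counts are independent, with $X_i,Y_i\sim\operatorname{Poisson}(\lambda_i)$ for $\lambda_i=m(D(i)+1/n)$. Note that $\lambda_i\ge m/n$ and $\sum_i\lambda_i=2m$. Expanding the products gives
$$Z(\lambda)-Z(\mu)=\sum_{i=1}^n(\mu_i-\lambda_i)\Big(\frac{X_iY_i}{\lambda_i\mu_i}-1\Big).\tag{2}$$
The $n$ summands of $Z(\lambda)$ are independent, with mean $0$ and variance $1$. As $\tau\ge5\sqrt n$, Chebyshev's inequality yields
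$$\Pr\big[|Z(\lambda)|>\tau\big]\le1/25.\tag{3}$$

**Completeness.** If $D\in\mathcal H_k$, then $\lambda$ is a $k$-step function with values in $[m/n,2m]$. Rounding its values up to the grid gives $\mu\in\mathcal M$ with $\lambda\le\mu\le(1+\gamma)\lambda$. Since $X_iY_i\ge0$, identity (2) shows that
$$Z(\mu)\le Z(\lambda)+\sum_i(\mu_i-\lambda_i)\le Z(\lambda)+2\gamma m=Z(\lambda)+\tau.$$
By (3), the algorithm accepts with probability at least $24/25$.

**Soundness.** Let $D$ be $\varepsilon$-far from $\mathcal H_k$, and fix $\mu\in\mathcal M$. The vector $h$ with $h_i=\mu_i/m-1/n$ is a nonnegative $k$-step function, and we claim that $\|D-h\|_1\ge\varepsilon$. This is clear if $h=0$. Otherwise $h/\|h\|_1\in\mathcal H_k$, so
$$2\varepsilon\le\big\|D-h/\|h\|_1\big\|_1\le\|D-h\|_1+\big|\|h\|_1-1\big|\le2\|D-h\|_1.$$
Thus $t:=\|\mu-\lambda\|_1\ge m\varepsilon$. Since $\sum_i(\mu_i+\lambda_i)\le4m+t$, Cauchy–Schwarz gives
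$$\sum_i\frac{(\mu_i-\lambda_i)^2}{\mu_i+\lambda_i}\ge\frac{t^2}{4m+t}\ge\frac{m\varepsilon^2}5=4\tau.\tag{4}$$

Let $B=2+\frac nm\ln(20n)$, and let $E$ be the event that $X_i\le B\lambda_i$ for every $i$. This event does not depend on $\mu$. We have
$$\Pr[X_i>B\lambda_i]\le e^{-B\lambda_i}\,\mathbb Ee^{X_i}\le e^{-(B-2)\lambda_i}\le\frac1{20n},$$
so $E$ fails with probability at most $1/20$. Moreover, the choice of $m$ ensures that
$$4BK=8K+\frac{4nK\ln(20n)}m\le\frac\tau2+\frac\tau2=\tau.$$

Multiply the inequality of Lemma 3.2 over the $n$ independent coordinates. By (2) and (4),
$$\mathbb E\big[\mathbf 1_E\,e^{(Z(\lambda)-Z(\mu))/(4B)}\big]\le e^{-4\tau/(4B)}.$$
Markov's inequality now gives
$$\Pr\big[E\text{ and }Z(\mu)\le Z(\lambda)+3\tau\big]\le e^{-\tau/(4B)}\le e^{-K}.$$
Take a union bound over $\mathcal M$, and add the failure probabilities of $E$ and of (3). Except with probability $\frac1{20}+\frac1{20}+\frac1{25}=0.14$, every $\mu\in\mathcal M$ satisfies $Z(\mu)>Z(\lambda)+3\tau\ge2\tau$, and the algorithm rejects.

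**Samples and running time.** A sample from the mixture costs at most one sample from $D$. If the two batch sizes total more than $5m$, we reject without sampling. By Chebyshev's inequality this happens with probability at most $4/m\le1/25$, so both error probabilities stay below $1/3$.

To compute the minimum, let $T(i,r,g)$ be the least value of the first $i$ summands of $Z$, over $\Gamma$-valued $r$-step functions on $[i]$ with last value $g$. Then
$$T(i,r,g)=\frac{(X_i-g)(Y_i-g)}g+\min\Big\{T(i-1,r,g),\ \min_{g'\in\Gamma}T(i-1,r-1,g')\Big\},$$
with $T(i,0,g)=\infty$, and $T(0,r,g)=0$ for $r\ge1$. The inner minimum is computed once for each pair $(i,r)$. We therefore obtain $\min_{\mu}Z(\mu)=\min_gT(n,k,g)$ in time $O(nkJ)$. This is $O(m^2)$, because $m^2\ge nk\ln(20n)/\varepsilon^2$. $\square$

## 4 An information-theoretic lower bound

Throughout this section, $1\le k\le n/120$ and $0<\varepsilon\le\varepsilon_0:=1/2400$. We suppose that some tester for $\mathcal H_k$ uses $m\ge1$ samples. Theorem 1.2 is the conjunction of two bounds on $m$.

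**Proposition 4.1.** $m=\Omega\big(\sqrt n/\varepsilon^2\big)$.

**Proposition 4.2.** $m=\Omega\Big(\dfrac{\sqrt{nk}}{\varepsilon\log n}+\dfrac{k}{\varepsilon^2\log^3n}\Big)$.

Both come from the same reduction. Set $\eta=1200\varepsilon\le1/2$ and $a=20m/n$. For a finitely supported random variable $U\ge-1$, let $P_U$ be the law obtained by drawing $U$ and then a $\operatorname{Poisson}(a(1+\eta U))$ variable.

**Lemma 4.3.** *Let $U,V\ge-1$ be finitely supported, with*
$$\Pr[U\ne0]\le\frac k{100n},\qquad\Pr[V=1]\ge\frac25,\qquad\Pr[V=-1]\ge\frac25,\qquad\mathbb EV\le1.$$
*Then $\mathrm{d_{TV}}(P_U^{\otimes n},P_V^{\otimes n})\ge1/5$.*

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent copies of $U$, or independent copies of $V$. Set
$$W=\sum_i(1+\eta\xi_i)\ge n/2,\qquad D(i)=\frac{1+\eta\xi_i}W.$$

In the first case, let $t$ be the number of nonzero $\xi_i$, so that $D$ has at most $2t+1$ pieces. By Markov's inequality, $t<k/2$ except with probability $0.02$, and then $D\in\mathcal H_k$.

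In the second case, call the pair $\{2i-1,2i\}$ *uneven* if $\{\xi_{2i-1},\xi_{2i}\}=\{-1,1\}$. There are $r=\lfloor n/2\rfloor\ge60$ pairs, each independently uneven with probability at least $0.32$. By Hoeffding's inequality, at least $r/10\ge n/24$ of them are uneven, except with probability $e^{-2r(0.22)^2}<0.01$. Also $\mathbb EW\le2n$, so $W\le40n$ except with probability $0.05$.

Suppose both events hold. Any $D'\in\mathcal H_k$ is constant on at least $n/24-k\ge n/30$ uneven pairs, and each such pair contributes at least $2\eta/W$ to $\|D-D'\|_1$. Hence
$$\mathrm{d_{TV}}(D,D')\ge\frac12\cdot\frac n{30}\cdot\frac{2\eta}{40n}=\varepsilon.$$

Now, given $\xi$, draw independent counts $N_i\sim\operatorname{Poisson}(a(1+\eta\xi_i))$. Their unconditional joint law is $P_U^{\otimes n}$ or $P_V^{\otimes n}$. Given $\xi$, their total $N$ is Poisson with mean $aW\ge10m$, so
$$\Pr[N<m]\le2^m\,\mathbb E2^{-N}\le2^me^{-5m}<0.02.$$
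If $N<m$, reject. Otherwise, list each $i$ exactly $N_i$ times, shuffle the list, and run the tester on the first $m$ entries. Given $\xi$ and $N$, these are independent samples from $D$.

This procedure sees only the counts. It accepts with probability at least $2/3-0.04$ in the first case and at most $1/3+0.06$ in the second. The difference exceeds $1/5$. $\square$

To bound the same distance from above we use a standard identity (see [WY20] for this method). If $\pi_\lambda$ denotes the $\operatorname{Poisson}(\lambda)$ mass function, then summing the exponential series gives
$$\sum_{x\ge0}\frac{\pi_\lambda(x)\pi_{\lambda'}(x)}{\pi_b(x)}=\exp\Big(\frac{(b-\lambda)(b-\lambda')}b\Big).\tag{5}$$

### 4.1 Proof of Proposition 4.1

Take $U=0$ and $V$ uniform on $\{-1,1\}$. By (5) with $b=a$, we have $\sum_xP_V(x)^2/P_U(x)=\cosh(a\eta^2)$. Lemma 4.3 and Cauchy–Schwarz then give
$$\frac4{25}\le\big\|P_U^{\otimes n}-P_V^{\otimes n}\big\|_1^2\le\cosh(a\eta^2)^n-1\le e^{na^2\eta^4/2}-1.$$
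Thus $na^2\eta^4=\Omega(1)$, that is, $m=\Omega(\sqrt n/\varepsilon^2)$. $\square$

### 4.2 Proof of Proposition 4.2

**Lemma 4.4.** *For every real $s\ge10$ and integer $L\ge1$, there are finitely supported $U,V$ with values in $[-1,sL^2]$ such that $\mathbb EU^d=\mathbb EV^d$ for $0\le d\le L$, and*
$$\Pr[U\ne0]\le\frac4{s^2},\qquad\Pr[V=1]\ge\frac25,\qquad\Pr[V=-1]\ge\frac25,\qquad\mathbb EV\le1.$$

*Proof.* Let $x_j=sj^2$ for $1\le j\le L$, and define
$$F(z)=\prod_{j=1}^L\Big(1-\frac z{x_j}\Big),\qquad Q(z)=z(1-z^2)F(z).$$
The polynomial $Q$ has $L+3$ simple roots. Give each root $x$ the signed weight $\sigma(x)=1/Q'(x)$. For $0\le d\le L$, Lagrange interpolation reads $z^d=\sum_xx^d\sigma(x)Q(z)/(z-x)$. Comparing the coefficients of $z^{L+2}$ gives
$$\sum_x\sigma(x)x^d=0.$$
In particular, the positive and negative parts of $\sigma$ have the same total mass $M$. Let $U$ and $V$ have laws $\sigma^+/M$ and $\sigma^-/M$. Their moments agree up to order $L$.

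It remains to estimate the weights. We have $\sigma(0)=1$ and $\sigma(\pm1)=-1/(2F(\pm1))$, where $0<F(\pm1)\le e^{\pi^2/(6s)}<1.2$. At the other roots,
$$|x_jF'(x_j)|=\prod_{\ell\in[L]\setminus\{j\}}\frac{|\ell-j|(\ell+j)}{\ell^2}=\frac{(L-j)!\,(L+j)!}{2\,(L!)^2}\ge\frac12.$$
Hence $|\sigma(x_j)|\le2/(x_j^2-1)\le2.1/x_j^2$, and summing over $j$ gives
$$\sum_j|\sigma(x_j)|\le\frac4{s^2},\qquad\sum_jx_j|\sigma(x_j)|\le\frac4s.$$
Since $U$ is supported on $\{0,x_1,\dots,x_L\}$, it follows that $1\le M\le1.04$, that $\Pr[U\ne0]\le4/s^2$, and that $\mathbb EV=\mathbb EU\le4/s\le1$. Finally, $V$ takes each of the values $\pm1$ with probability at least $1/(2\cdot1.2\cdot1.04)>2/5$. $\square$

Apply Lemma 4.4 with $s=20\sqrt{n/k}$ and $L=\lceil\log(3n)\rceil$. The resulting $U,V$ satisfy the hypotheses of Lemma 4.3. Set
$$R=sL^2,\qquad b=a(1+\eta R),\qquad\rho=\frac{(2a\eta R)^2}b=\frac{4a(\eta R)^2}{1+\eta R}.$$
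Use Cauchy–Schwarz, then (5), and expand the exponential:
$$\|P_U-P_V\|_1^2\le\sum_x\frac{(P_U(x)-P_V(x))^2}{\pi_b(x)}=\sum_{d\ge0}\frac{(a\eta)^{2d}}{b^d\,d!}\Big(\mathbb E(R-U)^d-\mathbb E(R-V)^d\Big)^2\le\sum_{d>L}\frac{\rho^d}{d!}.$$
The last step holds because the two moments agree for $d\le L$, and both lie in $[0,(2R)^d]$ for every $d$.

Suppose that $\rho\le L/(4e)$. Since $d!\ge(d/e)^d$, the last sum is at most $\sum_{d>L}4^{-d}\le4^{-L}$. Then
$$\mathrm{d_{TV}}(P_U^{\otimes n},P_V^{\otimes n})\le n\,\mathrm{d_{TV}}(P_U,P_V)\le n2^{-L-1}\le\frac16,$$
contradicting Lemma 4.3. Therefore $\rho>L/(4e)$, which rearranges to
$$m=\frac{an}{20}>\frac{nL}{320e}\left(\frac1{\eta R}+\frac1{(\eta R)^2}\right)=\Omega\left(\frac{\sqrt{nk}}{\varepsilon L}+\frac k{\varepsilon^2L^3}\right).$$
As $L=\Theta(\log n)$, this proves the proposition. $\square$
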